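# A Note on the Direction of Divergence of the Homogeneous and Self-Dual Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** On an infeasible linear program (LP), the iterates of the Ye-Todd-Mizuno homogeneous and self-dual algorithm are known to diverge quadratically. We study the direction in which they diverge from the standard initial point. For almost every infeasible LP with $m$ equations and $n$ variables, $3\le m\le n-3$, this direction converges only linearly, and the iterates have no asymptote. We determine the worst linear rate for each $n\ge3$; for the usual neighborhood it increases with $n$ to $1/(2\sqrt2-1)$. We also find the largest neighborhood, in the Roos-Terlaky-Vial proximity measure, that guarantees convergence of the homogeneous iterates. Its radius is $1/2$. For any larger radius, up to $0.8$, there are LPs on which the gap converges quadratically but the direction of divergence has no limit.

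**Key words:** Linear programming, interior point algorithms, self-dual embedding, infeasibility, iteration sequence, analytic center.

## 1 Introduction

We work with the pair of linear programs

$$(LP)\quad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

$$(LD)\quad \max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0,$$

where $A\in R^{m\times n}$ has rank $m$. The data $(A,b,c)$ are called *infeasible* if (LP) or (LD) has no feasible point. The *rate* of a sequence $z^k\to z^*$ is

$$\rho=\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}.$$

We say that the convergence is *only linear* if $0<\rho<1$.

The algorithm of Ye, Todd and Mizuno [16] applies the predictor-corrector method of [8] to a self-dual problem with a homogenizing variable $\tau$. Wu, Wu and Ye [15] proved that its gap converges quadratically for all data. For infeasible data, $\tau^k\to0$ quadratically, so the LP iterates $(x^k,s^k)/\tau^k$ diverge quadratically. This raises three questions:

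(Q1) For which neighborhoods of the central path does the direction of divergence converge?

(Q2) Does it also converge quadratically?

(Q3) Do the diverging iterates approach a line?

These are questions about the iteration sequence rather than the gap. The closest earlier work is by Gonzaga and Tapia [5]. They proved that, with the customary Euclidean neighborhoods, the predictor-corrector iterates converge to the analytic center of the optimal face. Bonnans and Gonzaga [2] treated monotone linear complementarity problems. We take from these papers the idea of viewing the corrector as a centering step on the optimal face. Potra [9] proved superlinear convergence of the iterates for several other methods, including the simplified predictor-corrector method of [6]. For the original method we know of no earlier sharp rate, generic lower bound, or LP example of nonconvergence.

A sharp threshold for convergence is known for affine scaling, namely the step fraction $2/3$ [7, 14]; see also [4]. Divergence on infeasible problems has been studied by Todd [13] for infeasible-interior-point methods and by Applegate et al. [1] for a first-order method.

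When the primal and dual solutions are unique, as they are for almost all solvable data, the iterates converge as fast as the gap. For typical infeasible data, however, the solutions of the self-dual problem form a whole polytope of Farkas certificates. The motion of the iterates along that polytope decides (Q1)–(Q3).

In this note we prove the following for the standard initial point, the longest predictor step and one full corrector step.

* The iterates converge on every LP if the predictor keeps the proximity measure $\delta$ of Roos, Terlaky and Vial [10] at most $1/2$. The constant $1/2$ cannot be increased (Theorems 4 and 7).
* If the predictor uses the Euclidean neighborhood of radius $\beta\le0.618$, the rate is at most $\lambda_n/(1-\lambda_n)$, where $\lambda_n=\beta\sqrt{(n-1)/(2n+2)}$. This is best possible for every $n\ge3$ (Theorems 5 and 7). The algorithm of [15, 16] has $\beta=1/2$.
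* For the same radii and $3\le m\le n-3$, the answers to (Q2) and (Q3) are negative for almost all infeasible data (Theorem 9 and Corollary 10).

## 2 The homogeneous algorithm and its neighborhoods

Products, quotients and powers of vectors are taken componentwise, and $e$ is a vector of ones. Put $N=n+1$, $\bar x=(x,\tau)$, $\bar s=(s,\kappa)$ and $z=(\bar x,\bar s)$. The subspace

$$L=\{z:\ Ax=b\tau,\ \ s=c\tau-A^Ty,\ \ \kappa=b^Ty-c^Tx\ \text{ for some } y\}$$

has dimension $N$, and $\bar x^T\bar s=0$ on $L$. With the standard initial point $z^0=e$, $y^0=0$, the problem of [16] can be written as

$$(HSLP)\quad\min\ \theta\quad\text{subject to}\quad z-\theta e\in L,\quad e^Tz=N(1+\theta),\quad z\ge0. \tag{1}$$

The linear conditions in (1), without $z\ge0$, define an $N$-dimensional affine set $\mathcal A$ of points $z$. On $\mathcal A$, the gap $\mu=\bar x^T\bar s/N$ equals $\theta$. Every direction $(d_x,d_s)$ parallel to $\mathcal A$ satisfies $d_x^Td_s=0$.

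**Theorem 1** ([16]). *(HSLP) has optimal value zero, a bounded solution set, and a solution with $\bar x+\bar s>0$. Such a solution has $\kappa>0$ exactly when the data are infeasible.*

Centrality is measured through $w=\bar x\bar s/\mu$. With $\delta(w)=\frac12\|w^{1/2}-w^{-1/2}\|$, we consider the neighborhoods

$$\mathcal N(\beta)=\{w:\|w-e\|\le\beta\},\quad 0<\beta\le0.73,$$

$$\mathcal D(\beta)=\{w>0:\delta(w)\le\beta\},\quad 0<\beta\le0.8.$$

They are compact convex subsets of the positive orthant. On $\mathcal N(\beta)$ we have $4\delta^2\le\beta^2/(1-\beta)$, so

$$\mathcal N(\beta)\subset\mathcal D(1/2)\quad\text{for }\beta\le0.618. \tag{2}$$

Fix one of these neighborhoods and call it $\mathcal W$. An iteration $z^k\mapsto z^{k+1}$ consists of two steps parallel to $\mathcal A$.

The *predictor* solves $\bar sd_x+\bar xd_s=-\bar x\bar s$ and takes the longest step $\alpha\le1$ along which $w$ stays in $\mathcal W$. It multiplies $\mu$ by $1-\alpha$. If $\alpha=1$, the algorithm stops at a solution.

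The *corrector* solves $\bar sd_x+\bar xd_s=\mu e-\bar x\bar s$ and takes a full step, leaving $\mu$ unchanged. If $\delta(w)<1$, the corrected point is positive and

$$\|w^+-e\|\le\sqrt2\,\delta(w)^2,\qquad\|w^+-e\|_\infty\le\delta(w)^2. \tag{3}$$

These standard facts [8, 10] use only the Newton equation and $d_x^Td_s=0$. They give $\delta(w^+)^2\le\delta(w)^4/(2-2\delta(w)^2)$. Hence, for the radii allowed above, the corrector maps $\mathcal W$ into a fixed compact subset of its interior.

## 3 An equivalent form of the iteration

In each pair $(\bar x_j,\bar s_j)$, call *large* the variable that is positive at a strictly complementary solution, and call the other *small*. The small variables vanish at every solution. Let $z^*$ be the analytic center of the solution set, that is, the solution maximizing the product of the large variables.

Divide each large variable by its value at $z^*$, and multiply its partner by that value. Denote the scaled large variables by $u$ and the scaled small variables by $\mu v$, so that $w=uv$. Dividing the small variables by $\mu$ is a familiar way to remove the singularity at $\mu=0$; see [2, 11].

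In these coordinates $\mathcal A=(e,0)+V$ for an $N$-dimensional subspace $V$. Let $U=\{h:(h,0)\in V\}$, and let $P$ be the orthogonal projection onto $U$. The second components of vectors in $V$ lie in $U^\perp$ by orthogonality, and they fill $U^\perp$ by a dimension count. Therefore

$$V=\{(h+Sg,\ g):\ h\in U,\ g\in U^\perp\}$$

for a linear map $S$ of $U^\perp$ into itself. Orthogonality also shows that $S$ is skew-symmetric. The solution set is $\{(u,0):u\in e+U,\ u\ge0\}$, and $e\in U^\perp$ because $u=e$ is its analytic center. Thus the points of $\mathcal A$ with $\mu>0$ are described by

$$u=e+h+\mu Sv,\qquad h\in U,\qquad v\in U^\perp,\qquad e^Tv=N. \tag{4}$$

We call $\pi=(h,v-e,\mu)$ the *state*, and we allow $\mu=0$ in (4).

Suppose that $u,v>0$, $uv\in\mathcal W$ and $0\le\mu\le1$. Then $v$ is bounded, and so is $e^Tu=N+\mu e^TSv$. Since $uv$ is bounded below, these states form a compact set on which $u$ and $v$ are bounded away from zero.

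Write the predictor direction in the variables $(u,\mu v)$ as $(\mu f,\ \mu^2g-\mu v)$. It is determined by

$$vf+ug=0,\qquad f-\mu Sg+Sv\in U,\qquad g\in U^\perp. \tag{5}$$

This linear system is nonsingular even at $\mu=0$, because a solution of the homogeneous system has $f^Tg=0$ and $f=-ug/v$. With $t=\alpha\mu/(1-\alpha)$, the predicted point is

$$\begin{gathered}u'=u+\alpha\mu f,\qquad v'=v+tg,\qquad \mu'=\frac{\mu^2}{\mu+t},\\ w'=w+\frac{t^2}{\mu+t}\,g(u+\mu f).\end{gathered} \tag{6}$$

The corrected point has $\mu^+=\mu'$ and satisfies (4). Its Newton equation can be rearranged as

$$v'(u^+-e)+u'(v^+-e)=(u'-e)(v'-e). \tag{7}$$

This system is nonsingular for the same reason as (5).

Let $w$ be interior to $\mathcal W$ and $g(u+\mu f)\ne0$. As $t$ increases, $w'$ runs along a ray that crosses the boundary of $\mathcal W$ once, transversally. Hence $t$ and $\alpha=t/(\mu+t)$ are real analytic functions of the state. So is the iteration map $T:\pi\mapsto\pi^+$, including at $\mu=0$.

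**Lemma 2.** *If the algorithm stops, its last direction changes no large variable. If it does not stop, then $Se\ne0$, $\mu_k\to0$ and $\mu_{k+1}=O(\mu_k^2)$.*

*Proof.* If $\alpha=1$, the new small variables $\mu^2g$ vanish, and (5) gives $f=0$.

If $Se=0$, then $u=v=e$, $\mu=1$ is a central point. By uniqueness of central points it is $z^0$. There $f=g=0$, and the algorithm stops.

Finally, if $\alpha<1$, then $\|w'-w\|$ is bounded below by a positive constant, while $f$ and $g$ are bounded. By (6), $t$ is bounded below by a positive constant, which gives both claims about $\mu_k$. □

## 4 An analysis of convergence

The main step is an inequality for the corrector on the solution set.

**Lemma 3.** *Let $u,v>0$ satisfy (4) with $\mu=0$, and let $\delta(uv)\le1/2$. If $u\ne e$, the corrector applied at $(u,v)$ strictly increases $\sum_j\log u_j$.*

*Proof.* Put $p=(u^+-u)/u$ and $q=(v^+-v)/v$. The Newton equation is $w(e+p+q)=e$.

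If $p=0$, then $e/u=v^+\in U^\perp$. This gives $(u-e)^T(e-e/u)=0$, and so $u=e$. Hence $p\ne0$.

Since $u^+-u\in U$ and $v,v^+\in U^\perp$, we have $\sum w_jp_j=\sum w_jp_jq_j=0$. With $\sigma_j=w_j(p_j^2+q_j^2)$, it follows that

$$\sum p_j=\sum w_jp_j^2,\qquad \sum\sigma_j=4\delta(w)^2\le1.$$

For a scalar $p>-1$, convexity of $r\mapsto1/(1+rp)$ gives

$$p-\log(1+p)=p^2\int_0^1\frac{r\,dr}{1+rp}\le\frac{p^2(3+p)}{6(1+p)},$$

with strict inequality if $p\ne0$. Define

$$\zeta_j=2w_j(1+p_j)-1>-1,\qquad\gamma_j=\frac{3\zeta_j-p_j}{1+\zeta_j}.$$

Then $3\sum\log(1+p_j)>\sum\gamma_jw_jp_j^2$, and it suffices to show that the last sum is nonnegative. We first prove two facts about a single coordinate, omitting its index:

(a) If $\gamma\ge0$, then $\gamma\ge1-2\sigma$.

(b) If $\gamma<0$, then $\sigma>1/2$ and $-\gamma(1-\sigma)\le wq^2(2\sigma-1)$.

Put $a=1+p>0$, $d=p-3\zeta$ and

$$G=(p-\zeta)^2+2ap\zeta^2=p(p-2\zeta)+(a^2+p^2)\zeta^2.$$

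Substituting $w=(1+\zeta)/(2a)$ and $wq=(1-\zeta)/2$ gives

$$-\gamma=\frac d{1+\zeta},\qquad2wq^2=\frac{a(1-\zeta)^2}{1+\zeta},\qquad2\sigma-1=\frac{d+G/a}{1+\zeta}.$$

For (a) we need $G\ge0$. If $p\ge0$, this follows from the first expression for $G$. If $p<0$, it follows from the second, because $\zeta\ge p/3$.

In (b) we have $d>0$. Put

$$\Gamma=G-ad\zeta=(p-\zeta)^2-a\zeta(p-\zeta)+2a^2\zeta^2\ge\tfrac78(p-\zeta)^2.$$

Then $d+G/a=d(1+\zeta)+\Gamma/a>0$, so $\sigma>1/2$. The remaining inequality in (b) is equivalent to

$$\Psi:=(d+G/a)\big(a(1-\zeta)^2+d\big)-d(1+\zeta)^2\ge0.$$

Suppose that $\zeta\ge0$. Then $p=d+3\zeta>0$, so $G+dp\ge2d^2+7d\zeta+4\zeta^2\ge12d\zeta$ and $G/a\ge6\zeta^3$. Hence

$$\Psi=(G+dp)(1-\zeta)^2+dG/a+d^2-4d\zeta\ge2d\zeta(3\zeta-2)^2\ge0.$$

Suppose that $\zeta<0$. Then $a(1-\zeta)^2+d\ge a+d$, so

$$\Psi\ge2d(1+\zeta)(d+\zeta)+\Gamma.$$

This is nonnegative if $d+\zeta\ge0$. Otherwise the first term is at least $-\zeta^2/2$, while $\Gamma\ge\frac78(d+2\zeta)^2\ge\frac78\zeta^2$. This proves (b).

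If all $\gamma_j\ge0$, we are done. So let $\gamma_1<0$. By (b), $\sum_{j>1}\sigma_j\le1-\sigma_1<1/2$. Thus (b) and (a) give $\gamma_j\ge2\sigma_1-1$ for $j>1$. Also $q_1\neq0$, since otherwise $\zeta_1=1$, $p_1>3$ and $\sigma_1=p_1^2/(1+p_1)>1$.

The Cauchy-Schwarz inequality and $\sum w_jp_jq_j=0$ give

$$(w_1p_1^2)(w_1q_1^2)\le(1-\sigma_1)\sum_{j>1}w_jp_j^2.$$

Multiplying by $-\gamma_1/(w_1q_1^2)$ and using (b), we obtain

$$-\gamma_1w_1p_1^2\le(2\sigma_1-1)\sum_{j>1}w_jp_j^2\le\sum_{j>1}\gamma_jw_jp_j^2.\qquad\square$$

**Theorem 4.** *Let $\mathcal W\subset\mathcal D(1/2)$. On every LP, the algorithm either stops at a solution of (HSLP) or generates a sequence $z^k\to z^*$. In the latter case the states tend to zero.*

*Proof.* Suppose that the algorithm does not stop, and let $\phi_k$ be the value of $\sum\log u_j$ at $z^k$. The states lie in a compact set, $\mu_k\to0$, and the predictor changes $u$ by $O(\mu_k)$.

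Fix $\epsilon>0$ and apply Lemma 3 at the limit points of the predicted states. By continuity of the corrector, there is $\epsilon'>0$ such that, for all large $k$,

$$\phi_{k+1}\ge\phi_k-\epsilon,\qquad\text{and}\qquad\phi_{k+1}\ge\phi_k+\epsilon'\ \text{ if }\ \phi_k\le-\epsilon.$$

Hence $\liminf\phi_k\ge-2\epsilon$. On the solution set, $\sum\log u_j\le0$ with equality only at $u=e$. Since $\epsilon$ is arbitrary, $u\to e$. Then (7) gives $v\to e$. □

We next linearize $T$ at $\pi=0$. Here $\mathcal W$ is any of the neighborhoods of Section 2, and $Se\ne0$. Let $\omega=Se/\|Se\|$, which is orthogonal to $e$ and to $U$. Let $\hat\beta>0$ be such that $e+\hat\beta\omega$ is on the boundary of $\mathcal W$; for $\mathcal N(\beta)$ we have $\hat\beta=\beta$. Define symmetric operators on $U$ by

$$Hh=\hat\beta P(\omega h),\qquad K=(I+H)^{-1}H.$$

The operator $I+H$ is positive definite because $e+\hat\beta\omega>0$.

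At $\pi=0$, system (5) gives $g=-f=Se$, so $Pf=0$. Near $\pi=0$, (6) therefore yields

$$u'-e=h+O(\mu\|\pi\|),\qquad v'=e+\hat\beta\omega+O(\|\pi\|),\qquad t=\hat\beta/\|Se\|+O(\|\pi\|).$$

Equation (7) first shows that $h^+$ and $v^+-e$ are $O(\|h\|+\mu)$, and then that

$$(e+\hat\beta\omega)h^++(v^+-e)=\hat\beta\omega h+O\big((\|h\|+\mu)\|\pi\|\big).$$

Applying $P$, we find

$$h^+=Kh+O\big((\|h\|+\mu)\|\pi\|\big). \tag{8}$$

In particular, $T(0)=0$, the linear part of $T$ depends only on $h$, and its nonzero eigenvalues are those of $K$.

**Theorem 5.** *Let $\mathcal W=\mathcal N(\beta)$ with $\beta\le0.618$, and suppose that the algorithm does not stop. Then $\mu_{k+1}/\mu_k^2\to\|Se\|/\beta>0$, and $z^k\to z^*$ with rate*

$$\rho\le\|K\|\le\frac{\lambda_n}{1-\lambda_n}<1,\qquad\lambda_n=\beta\sqrt{\frac12-\frac1{n+1}}. \tag{9}$$

*Proof.* By (2) and Theorem 4, the states tend to zero. The first claim follows from (6). By (8),

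$$\|h^+\|+\mu^+\le(\|K\|+o(1))(\|h\|+\mu).$$

Since $\|z-z^*\|$ and $\|h\|+\mu$ have the same order, $\rho\le\|K\|$.

Let $h\in U$ be a unit vector, and let $r$ be the midpoint of its largest and smallest components. Then

$$\|h^2-rh\|^2=\sum h_j^2(h_j-r)^2\le\tfrac14(\max_j h_j-\min_j h_j)^2\le\tfrac12.$$

The components of $h^2-rh$ sum to one, so $\|h^2-rh-e/N\|^2\le\frac12-\frac1N$. Since $\omega$ is orthogonal to $h$ and $e$,

$$|h^THh|=\beta\,|\omega^T(h^2-rh-e/N)|\le\lambda_n.$$

The eigenvalues of $K$ are $\lambda/(1+\lambda)$, where $\lambda$ is an eigenvalue of $H$. This proves (9). □

## 5 A family of infeasible problems

Choose a subspace $U\subset R^N$ orthogonal to $e$, and a unit vector $\omega$ orthogonal to both, with $\omega_N\ne0$. Put

$$S=(\omega e^T-e\omega^T)/N,$$

so that $Se=\omega$. By the implicit function theorem, (4) has an analytic curve of central points $(u(\mu),v(\mu))$ for small $\mu$. Expanding $uv=e$ and using $h=P(e/v)$ gives

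$$v(\mu)=e-\mu\omega+O(\mu^2),\qquad h(\mu)=\mu^2P\omega^2+O(\mu^3). \tag{10}$$

We start the iteration at the central point $(u^0,v^0)$ with $\mu_0=\varepsilon$, where $\varepsilon>0$ is small.

This is a run of the homogeneous algorithm from its standard initial point. To see this, put $m=\dim U+1$ and $c=0$, and let the rows of $[-A\ \ b]$ be a basis of

$$\mathcal R=\{a/u^0:\ a\in U+\mathrm{span}(e)\}.$$

The last unit vector is not in $\mathcal R$, because $\omega_N\neq0$, so $A$ has rank $m$. We have $L=\mathcal R^\perp\times\mathcal R$. For a point (4), set

$$\theta=\mu/\varepsilon,\qquad\bar x=\theta vu^0,\qquad\bar s=u/u^0.$$

Then $\bar x-\theta e=\theta(v-v^0)u^0\in\mathcal R^\perp$ and $\bar s-\theta e=(u-\theta u^0)/u^0\in\mathcal R$. The orthogonality of these two vectors, together with $\bar x^T\bar s=N\theta$, gives $e^Tz=N(1+\theta)$.

This diagonal scaling therefore identifies the two $N$-dimensional affine sets and sends the starting point to $e$. The algorithm is invariant under such scalings. Since $\mathcal R$ contains a positive vector, some $y$ satisfies

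$$A^Ty<0,\qquad b^Ty>0, \tag{11}$$

so (LP) is infeasible. The algorithm never stops, because $f=g=0$ in (5) would require $Sv=0$, whereas $\omega^TSv=1$.

We write $h^{(k)}$ for the value of $h$ after $k$ iterations.

**Lemma 6.** *In this family, suppose that $H$ is nonsingular and $P\omega^2\ne0$. Suppose also that every iteration satisfies*

$$\|h^+\|\ge\|h\|/C-C\mu, \tag{12}$$

*where $C$ is independent of small $\varepsilon$. Then, for small $\varepsilon$, we have $\|h^{(k+1)}\|\ge\|h^{(k)}\|/(2C)>0$ for $k\ge2$, and $\mu_k/\|h^{(k)}\|\to0$.*

*Proof.* The first predictor follows the tangent of the central path, with $\alpha=1-O(\varepsilon)$. By (10),

$$h'=-\varepsilon^2P\omega^2+O(\varepsilon^3),\qquad\mu'=O(\varepsilon^2),\qquad v'=e+\hat\beta\omega+O(\varepsilon).$$

By (7), the corrected state is $O(\varepsilon^2)$ and

$$(e+\hat\beta\omega)(h^++\mu'\omega)+(v^+-e)=\hat\beta\omega\big(h'+\mu'(\omega-\hat\beta e/N)\big)+O(\varepsilon^3).$$

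After applying $P$, the terms in $\mu'$ cancel. Thus $h^{(1)}=-\varepsilon^2KP\omega^2+O(\varepsilon^3)$. By (8) and (6),

$$h^{(2)}=-\varepsilon^2K^2P\omega^2+O(\varepsilon^3),\qquad\mu_2=O(\varepsilon^4).$$

Hence $\mu\le\|h\|/(2C^2)$ at $k=2$ if $\varepsilon$ is small. Whenever this inequality holds, (12) gives $\|h^+\|\ge\|h\|/(2C)$. Since $\mu^+=O(\varepsilon\mu)$, the ratio $\mu/\|h\|$ is then at least halved. The lemma follows by induction. □

**Theorem 7.**

i. *For every $n\ge3$ and $\mathcal W=\mathcal N(\beta)$ with $\beta\le0.618$, there are infeasible LPs with $m=2$ whose rates are arbitrarily close to $\lambda_n/(1-\lambda_n)$.*

ii. *Let $\mathcal W=\mathcal D(\beta)$ with $1/2<\beta\le0.8$, or $\mathcal W=\mathcal N(\beta)$ with $1/\sqrt2<\beta\le0.73$. There is an infeasible LP with $m=2$ on which the gap converges quadratically, but neither $z^k$ nor the direction $(x^k,s^k)/\|(x^k,s^k)\|$ has a limit.*

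*Proof.* We work in the three-dimensional space of vectors whose components $3,\dots,N$ are equal. It contains the unit vector

$$\omega^\circ=\sqrt{\frac12-\frac1N}\,\Big(-1,-1,\frac2{N-2},\dots,\frac2{N-2}\Big).$$

In this space choose a unit vector $\omega\perp e$ with $\omega_1\ne\omega_2$, such that $\Delta=\|\omega-\omega^\circ\|$ is small. Let $U$ be spanned by the unit vector

$$\nu=(1,-1,0,\dots,0)/\sqrt2+O(\Delta)$$

of the same space that is orthogonal to $e$ and $\omega$.

Since $\omega$ takes three distinct values, $\omega^2\notin\mathrm{span}(e,\omega)$. Hence $P\omega^2\ne0$. The operator $H$ is the negative number

$$H=-\hat\beta\sqrt{\tfrac12-\tfrac1N}+O(\Delta). \tag{13}$$

By symmetry, the iteration keeps components $3,\dots,N$ equal. We may therefore write $h=\xi\nu$ and $v=e+\eta\omega$, with scalars $\xi$ and $\eta$.

We verify (12). The compactness bounds of Section 3 are uniform for small $\Delta$ and $\varepsilon$. Equation (7) becomes

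$$\xi^+v'\nu+\eta^+u'\omega=\xi\eta'\,\omega\nu+O(\mu). \tag{14}$$

Both $v'\nu$ and $\omega\nu$ are within $O(\Delta)$ of multiples of $\nu$. Taking the inner product of (14) with $\omega$ thus gives $\eta^+=O(\Delta+\varepsilon)$. The same bound holds at the starting point, by (10).

The predictor moves $w$ by at least a fixed distance, and it moves $u$ by $O(\varepsilon)$. Consequently $|\eta'|$ is bounded away from zero when $\Delta$ and $\varepsilon$ are small. The inner product of (14) with $\nu/u'$ is

$$\xi^+\sum_j\frac{\nu_j^2v_j'}{u_j'}=\xi\eta'\sum_j\frac{\nu_j^2\omega_j}{u_j'}+O(\mu).$$

The sum on the right is bounded away from zero, since $\omega_1$ and $\omega_2$ are near the same negative number and $\nu_j=O(\Delta)$ for $j\ge3$. The sum on the left is bounded. This proves (12).

Fix a small $\Delta$, and then a small $\varepsilon$. Lemma 6 gives $\xi_k\ne0$ for $k\ge2$ and $\mu_k/\xi_k\to0$. By (8),

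$$\xi_{k+1}/\xi_k\to K=\frac H{1+H}\quad\text{if the states tend to zero.} \tag{15}$$

In case i the states do tend to zero, so $\rho=|K|$. By (13), $|K|\to\lambda_n/(1-\lambda_n)$ as $\Delta\to0$.

In case ii consider the point

$$w^\circ=\Big(\frac12,\frac12,1+\frac1{N-2},\dots,1+\frac1{N-2}\Big),$$

which lies on the ray from $e$ in the direction $\omega^\circ$. It satisfies

$$\|w^\circ-e\|^2=\frac12+\frac1{n-1},\qquad4\delta(w^\circ)^2=1+\frac1n.$$

Choose $n$ so large that $w^\circ$ is interior to $\mathcal W$. For small $\Delta$, (13) then gives $H<-1/2$, so $K<-1$.

Suppose that $z^k$ converges. Then $u^+-u'\to0$, and (7) gives $u'v^+\to e$. The limit of $u$ therefore satisfies $e/u\in U^\perp$. As in Lemma 3, it equals $e$. The states then tend to zero, which contradicts (15).

So $z^k$ has at least two limit points. They are solutions, and a solution has $\bar x=0$, $\bar s=(-A^Ty,b^Ty)$ and $e^T\bar s=N$. Since $A$ has rank $m$, the direction of $s$ determines the solution. Hence the direction of $(x^k,s^k)$ has no limit. The gap converges quadratically by Lemma 2. □

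Theorems 4 and 7 settle (Q1) for the neighborhoods $\mathcal D(\beta)$. For $\mathcal N(\beta)$ they leave open the range $0.618<\beta\le1/\sqrt2$. In that range the estimate of $\|K\|$ still shows that the state $\pi=0$ is locally attracting.

## 6 Almost all infeasible problems

We pass from one slow example to almost all data by analytic continuation. We use the Remez inequality of Brudnyi and Ganzburg [3]. If $B\subset R^D$ is a ball, $E\subset B$ has positive measure, and $F$ is a real polynomial of degree at most $\ell$, then

$$\sup_B|F|\le(4D|B|/|E|)^\ell\sup_E|F|.$$

The next lemma is a form of the standard propagation of smallness for analytic functions; compare [12].

**Lemma 8.** *Let $F_k$ be real functions on a connected open set $\Omega\subset R^D$. Suppose that every point of $\Omega$ has a complex neighborhood on which all $F_k$ extend holomorphically with a common bound. Then $E=\{a\in\Omega:|F_k(a)|^{1/k}\to0\}$ either has measure zero or equals $\Omega$.*

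*Proof.* Suppose that $E$ has a density point, and join it by a path to any point of $\Omega$. There are $r_0$ and $M$ such that all $F_k$ are holomorphic and bounded by $M$ on the complex balls of radius $r_0$ centered on the path. Put $C=2^{D+3}D$.

Let $B$ be a real ball centered on the path, of radius $r\le r_0/(2C)$, with $|E\cap B|\ge2^{-D}|B|$. By Egorov's theorem, $|F_k|^{1/k}\to0$ uniformly on a set $E'\subset B$ with $|E'|\ge2^{-D-1}|B|$. The Taylor polynomial of degree $\ell$ approximates $F_k$ on $B$ within $M(2C)^{-\ell}$. The Remez inequality gives

$$\sup_B|F_k|\le C^\ell\sup_{E'}|F_k|+2M\,2^{-\ell}.$$

Taking $\ell=jk$ shows that $\limsup_k\sup_B|F_k|^{1/k}\le2^{-j}$ for every $j$. Hence $B\subset E$.

For small $r$ this applies at the density point. Two balls of radius $r$ with centers at most $r$ apart share at least a fraction $2^{-D}$ of their volume. The conclusion therefore propagates along the path. □

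**Theorem 9.** *Let $3\le m\le n-3$ and $\mathcal W=\mathcal N(\beta)$ with $\beta\le0.618$. For Lebesgue almost all infeasible data $(A,b,c)$, the algorithm does not stop and $z^k$ converges to $z^*$ only linearly.*

*Proof.* We first treat data for which (LP) is infeasible. For almost all data, every $m$ columns of $[-A\ \ b]$ are independent. In that case infeasibility implies (11). Indeed, otherwise Gordan's theorem gives a nonzero nonnegative null vector of this matrix, with at least $m+1$ positive components. A Farkas certificate $y$ would be orthogonal to the corresponding columns, and hence zero.

Let $\mathcal P$ be the open set of all data satisfying (11) for some $y$. For fixed $y\neq0$ these data form a convex set, and the sets for nearby $y$ overlap. Since $R^m\setminus\{0\}$ is connected, so is $\mathcal P$. Let $\Omega$ consist of the data in $\mathcal P$ for which $A$ has rank $m$ and the algorithm does not stop.

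For data in $\mathcal P$ of rank $m$, the large variables are $(s,\kappa)$ and $\dim U=m-1$. The center $z^*$ is a nondegenerate maximizer, so $z^*$, $U$ and $S$ depend analytically on the data.

If the algorithm stops, Lemma 2 gives a direction of $\mathcal A$ that changes $\theta$ but not $s$. By (1), $e$ is then in the span of $c$ and the rows of $A$. Let $Z$ be the algebraic set of data for which $e$, $c$ and the rows of $A$ are linearly dependent. It has codimension $n-m-1\ge2$. Thus $\mathcal P\setminus Z$ is connected and dense in $\mathcal P$, and it is contained in $\Omega$. It follows that $\Omega$ is connected and has full measure in $\mathcal P$.

Fix a point of $\Omega$. Analytic choices of bases identify the state spaces for nearby data. The map $T$ is jointly analytic in the state and the data, both near each state of the given run and near $\pi=0$. By (9), its derivative at $\pi=0$ is a contraction in a suitable norm. Since $T(0)=0$ for all nearby data, its holomorphic extension maps a small complex ball about zero into itself, for all nearby complex data.

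The given run enters the interior of this ball after finitely many steps, and so do the runs for all sufficiently near complex data. Therefore $\Omega$ is open, and the functions

$$F_k=\sum_j(z_j^k-z_j^*)^2$$

satisfy the hypotheses of Lemma 8. It remains to find one point of $\Omega$ with $\rho>0$.

Choose a unit vector $\omega\perp e$ with distinct nonzero components. The quadratic form $\sum\omega_jh_j^2$ has rank at least $N-4\ge m-1$ on $\{e,\omega\}^\perp$, and $\omega^2\notin\mathrm{span}(e,\omega)$. Hence a generic subspace $U\subset\{e,\omega\}^\perp$ of dimension $m-1$ has $H$ nonsingular and $P\omega^2\ne0$.

Consider the corresponding problem of Section 5, which belongs to $\Omega$. Its initial state is $O(\varepsilon)$. Since $T$ is a contraction near zero, all its states are $O(\varepsilon)$. Now (8) gives (12), and Lemma 6 gives $\rho>0$. This proves the theorem when (LP) is infeasible.

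For infeasible (LD) we use symmetry. Let $W=\ker A$, let $d\in W^\perp$ solve $Ad=b$, and let $\tilde c$ be the projection of $c$ onto $W$. Then

$$L=\{z:\ x-\tau d\in W,\ \ s-\tau\tilde c\in W^\perp,\ \ \kappa=-d^Ts-\tilde c^Tx\}.$$

The run therefore depends only on $(W,d+\tilde c)$. The map from the data to this pair is a submersion onto the product of a Grassmannian with $R^n$. So a set of pairs has measure zero exactly when its preimage does.

Exchanging $x$ and $s$ replaces $(W,d,\tilde c)$ by $(W^\perp,\tilde c,d)$. It exchanges the two kinds of infeasibility and replaces $m$ by $n-m$. The case already proved now applies. □

We finally return to the original variables $\hat z^k=(x^k,s^k)/\tau^k$.

**Corollary 10.** *Under the assumptions of Theorem 9, for almost all infeasible data the iterates $\hat z^k$ diverge with order exactly two, while their direction converges only linearly. Moreover, every line $\Lambda\subset R^{2n}$ satisfies*

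$$\limsup_{k\to\infty}\frac{\log\mathrm{dist}(\hat z^k,\Lambda)}{\log\|\hat z^k\|}=1.$$

*In particular, the iterates do not stay within a bounded distance of any line.*

*Proof.* By symmetry we may assume (11). Since $\tau^k\kappa^*/\mu_k\to1$, Theorem 5 shows that $\|\hat z^{k+1}\|/\|\hat z^k\|^2$ has a finite positive limit. In particular, $\log(1/\mu_k)$ grows exponentially with $k$. By Theorem 9, there is $\rho_0>0$ with $\|h^{(k)}\|\ge\rho_0^k$ for infinitely many $k$.

On the span of the solution set, $s$ determines $\kappa$ linearly. Hence a vector $h\in U$ whose first $n$ components are equal is a multiple of $e$, and so is zero. It follows that the distance from $(x^k,s^k)$ to the span of $(x^*,s^*)$ is at least $\|h^{(k)}\|/C-C\mu_k$, for some constant $C$. Together with (9), this shows that the direction converges only linearly.

If $\Lambda$ is parallel to $(x^*,s^*)$, the same estimate gives

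$$\mathrm{dist}(\hat z^k,\Lambda)\ge\frac{\rho_0^k}{C\tau^k}-O(1)$$

for infinitely many $k$. Since $k=o(\log(1/\tau^k))$, the upper limit is at least one. If $\Lambda$ is not parallel to $(x^*,s^*)$, the distance has the order of $\|\hat z^k\|$. In both cases the distance is at most $\|\hat z^k\|+O(1)$, so the upper limit equals one. □
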